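# Nested and Crossing Masks in Sparse Switchable Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A switchable representation combines a decoder mask for each domain with a penalty on the number of latent coordinates. We ask which masks make this learning problem well posed and tractable when the decoder is linear. If the groups of domains that share factors are nested or disjoint, then for every dataset the objective attains its minimum, the sparsest exact representation is identifiable for generic penalty weights, and it can be computed in polynomial time. The first two properties each characterize these masks. With two crossing groups on only five domains, the optimal shared spaces can form any real algebraic set, and exact training is complete for the existential theory of the reals. For two shared blocks, five domains is the threshold for hardness at generic weights.

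## 1. Introduction

Factors of variation are often common to only some of the available datasets. Suppose that four collections of street images come from one renderer, that one of them shows night scenes, and that a fifth consists of real night photographs. It is natural to reserve one block of latent coordinates for the renderer and another for night lighting. The two groups of domains overlap, and neither contains the other.

The masked autoencoder of Anonymous (n.d.) can express this structure through a change of masks. That paper uses one shared block and one private block per domain, and penalizes nonzero latent columns. It gives an identifiability result for two domains and a linear decoder. Its experiments replace the penalty with a $\beta$-VAE, because $\ell_0$ minimization is NP-hard in general.

Here we ask how the choice of masks affects this objective. For the original masks, and for any hierarchy of shared blocks, exact reconstruction with the $\ell_0$ penalty is solvable in polynomial time for any number of domains. For the five-domain masks above, the same problem is as hard as solving arbitrary real polynomial equations.

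## 2. Method

Domain $k\in\{1,\dots,L\}$ has a data matrix $X_k\in\mathbb R^{n_k\times d}$ with row space $V_k$, which may be zero. We write $|V|$ for the dimension of a space and $\#T$ for the size of a set.

A *design* is a family of nonempty sets of domains, called *blocks*, that includes all singletons. Singletons are *private* and the other blocks are *shared*. The mask of domain $k$ keeps the blocks containing $k$. Each block has a price $\lambda_T>0$, and private blocks have price $1$.

A *representation* consists of widths $m_T\ge0$, codes $Z_{k,T}\in\mathbb R^{n_k\times m_T}$ and decoders $W_T\in\mathbb R^{m_T\times d}$. Its reconstruction and cost are

$$\hat X_k=\sum_{T\ni k}Z_{k,T}W_T,\qquad r=\sum_T\lambda_Tm_T. \tag{1}$$

Thus $r$ is the nonzero-column penalty after unused columns are deleted. The training objective is

$$J=\tfrac12\sum_k\|X_k-\hat X_k\|_F^2+\beta r,\qquad\beta>0. \tag{2}$$

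A representation is *exact* if $\hat X=X$, and *sparsest* if it has the least cost $r^*$ among exact ones. *Exact training* is the problem of deciding, for rational data, whether $r^*$ is at most a given rational number.

**Identifiability** If $T\subsetneq T'$, rows of $W_{T'}$ can be added to rows of $W_T$, and the codes can absorb the change. We therefore consider the *factor spaces*

$$S_T=\sum_{T'\supseteq T}\operatorname{row}(W_{T'}).$$

The data are *identifiable* if all sparsest representations have the same factor spaces.

Two blocks *cross* if they intersect and neither contains the other. A design is *nested* if no two blocks cross. Prices are *generic* if $\sum_{T\text{ shared}}a_T\lambda_T\notin\mathbb Z$ for every nonzero integer vector $a$ with entries in $[-d,d]$. Almost all prices are generic.

**Theorem 2.1.** *For a nested design and arbitrary data, the following hold.*

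*(a) $J$ attains its minimum.*

*(b) At generic prices the data are identifiable.*

*(c) At generic prices, let $\beta_i\to0$ and $\|X^i-X\|_F^2/\beta_i\to0$. The factor spaces of any minimizers of $J$ for $(X^i,\beta_i)$ converge to the factor spaces identified by $X$.*

*(d) For rational data and prices, a sparsest representation with rational entries can be found in deterministic polynomial time. The design may be part of the input, with the prices written in unary.*

For the remaining results, let $T,T'$ be crossing blocks with prices $\lambda,\lambda'$. Give any other shared block $T''$ a price above $\#T''$. Such a block has width zero at every optimum, since private copies are cheaper. The cheapest exact representation with $S_T=U$ and $S_{T'}=U'$ then costs $\sum_k|V_k|+F$, where

$$F=\lambda|U|+\lambda'|U'|-\sum_{k\in T\setminus T'}|V_k\cap U|-\sum_{k\in T\cap T'}|V_k\cap(U+U')|-\sum_{k\in T'\setminus T}|V_k\cap U'|. \tag{3}$$

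**Proposition 2.2.** *If $1<\lambda,\lambda'<3/2$, there is a dataset that is not identifiable, and a dataset for which $J$ has no minimizer for any $\beta\le1/6$. Hence (a) and (b) each characterize nested designs.*

**Universality** The main result shows how far identification can fail. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations with integer coefficients. It contains NP.

**Theorem 2.3.** *Suppose $\#T\ge4$. Put $h=\min\{2,\#(T\cap T')\}$ and fix prices*

$$\lambda=2+\epsilon,\qquad\lambda'=h+1-\gamma,\qquad 0<5\epsilon<\gamma<1-10\epsilon.$$

*From any finite system of integer polynomials with real zero set $\mathcal Z$, one can construct in polynomial time integer data and an integer $u$ with the following properties. For $r_0=\sum_k|V_k|-2u(\gamma-5\epsilon)$, we have $r^*\ge r_0$. The spaces $S_{T'}$ of the exact representations of cost $r_0$ form a subset of a Grassmannian homeomorphic to $\mathcal Z$.*

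*In particular, exact training is $\exists\mathbb R$-complete for every fixed design and fixed rational prices satisfying these conditions.*

For the street images, take $T=\{1,2,3,4\}$, $T'=\{4,5\}$, $\lambda=2.04$ and $\lambda'=1.5$. The same data work on an open set of prices, so perturbing the penalty does not restore identifiability. Among designs whose shared blocks each serve at least four domains, Theorems 2.1 and 2.3 give a dichotomy between polynomial time and $\exists\mathbb R$-completeness.

**Theorem 2.4.** *Suppose the only shared blocks are a crossing pair $T,T'$, and consider prices $\lambda,\lambda'>1$.*

*(a) If $\#(T\cup T')\ge5$, exact training is NP-hard at every rational point of a nonempty open set of prices.*

*(b) If $\#(T\cup T')\le4$, exact training is in randomized polynomial time (RP) for all fixed rational prices with $\lambda+\lambda'\ne4$.*

The theorems are proved in Appendices A–C, and Proposition 2.2 in Section 3.

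**Related Work** After transposition, (1) is a joint and individual decomposition (Lock et al., 2013). Partially shared versions have been defined through orthogonality or independence conditions (Gaynanova & Li, 2019; Prothero et al., 2022) and through recursive intersections (Yi et al., 2022). We impose no such conditions and study what the penalty itself selects.

Le et al. (2021) prove NP-hardness and nonattainment for matrix factorization with prescribed supports. Our nonattainment example is a version of the LU phenomenon that they discuss. Polynomial systems have also been encoded in rank minimization (Buss et al., 1999) and nonnegative factorization (Shitov, 2016). In the reduction of Le et al., the support pattern encodes the instance. In Theorem 2.3, the block pattern and prices are fixed and the decoder is unconstrained.

Theorem 2.1(b) uses the standard lattice argument behind Harder–Narasimhan filtrations, and (d) is a reduction to the quiver algorithm of Iwamasa et al. (2025). Chindris & Kline (2020) applied quivers to robust subspace recovery. Encoding equations by invariant subspaces follows the idea of Reineke (2013), and encoding operators by their graphs is classical (Gelfand & Ponomarev, 1972). The new step is to make the penalty of a five-domain model enforce these constraints.

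## 3. Examples

**One Shared Block** Let a single block be shared by all domains, with $L-1<\lambda<L$, and put $I=\bigcap_kV_k$. Up to a constant, a shared space $S$ costs $\lambda|S|-\sum_k|S\cap V_k|$. The map $S\to\bigoplus_kS/(S\cap V_k)$ has kernel $S\cap I$, so this cost is at least

$$(\lambda-L+1)(|S|-|S\cap I|)-(L-\lambda)|S\cap I|.$$

The unique optimum is therefore $S=I$.

**Ambiguous Factors** For Proposition 2.2, choose $a\in T\setminus T'$, $b\in T\cap T'$ and $c\in T'\setminus T$, and give the other domains zero data. If $|V_b|=1$, then (3) shows that $F<0$ requires

$$U\subseteq V_a,\qquad U'\subseteq V_c,\qquad V_b\subseteq U+U'. \tag{4}$$

If $V_b$ lies in neither $V_a$ nor $V_c$, then (4) makes both $U$ and $U'$ nonzero. In that case $F\ge\lambda+\lambda'-3$ for all pairs.

Take $V_a=\langle e_1,e_3\rangle$, $V_b=\langle e_1+e_2\rangle$ and $V_c=\langle e_2,e_3\rangle$. For every real $s$, the pair $U=\langle e_1+se_3\rangle$, $U'=\langle e_2-se_3\rangle$ attains the bound. These data are not identifiable.

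**Unattained Optimum** Give the same three domains the single observations $x_a=x_c=e_1$ and $x_b=e_2$. For $s\neq0$, the decoder rows $e_1$ and $e_1+se_2$ achieve $J=s^2/2+\beta(\lambda+\lambda')$. A minimizer would therefore have $J\le\beta(\lambda+\lambda')<1/2$.

Its total squared error would be below $1$, so both pairs $(\hat x_a,\hat x_b)$ and $(\hat x_c,\hat x_b)$ would be linearly independent. Applying the preceding bound to these three reconstructions gives $r\ge\lambda+\lambda'$, so the error must vanish. But (4) cannot hold for the original data, so every exact representation costs at least $3>\lambda+\lambda'$. This contradiction completes the proof of Proposition 2.2.

**Conclusion** Nesting is exactly the condition under which sparse masked linear decoding is always well posed, and one crossing on five domains already allows arbitrary algebraic solution sets. The complexity results concern exact reconstruction and worst-case data. They leave open the line $\lambda+\lambda'=4$ in Theorem 2.4(b), and a full classification of designs with several crossing pairs whose blocks have size at most three.

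## References

Anonymous. Learning switchable representation with masked decoding and sparse encoding. Manuscript, n.d.

Buss, J. F., Frandsen, G. S., and Shallit, J. O. The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences*, 58, 1999.

Chindris, C. and Kline, D. Simultaneous robust subspace recovery and semi-stability of quiver representations. arXiv:2003.02962, 2020.

Dlab, V. and Ringel, C. M. Indecomposable representations of graphs and algebras. *Memoirs of the AMS*, 173, 1976.

Gaynanova, I. and Li, G. Structural learning and integrative decomposition of multi-view data. *Biometrics*, 75, 2019.

Gelfand, I. M. and Ponomarev, V. A. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai*, 5, 1972.

Iwamasa, Y., Oki, T., and Soma, T. Algorithmic aspects of semistability of quiver representations. arXiv:2407.06493, version of May 2025.

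Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

Le, Q.-T., Riccietti, E., and Gribonval, R. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. arXiv:2112.00386, 2021.

Lock, E. F., Hoadley, K. A., Marron, J. S., and Nobel, A. B. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Annals of Applied Statistics*, 7, 2013.

Prothero, J. et al. Data integration via analysis of subspaces (DIVAS). arXiv:2212.00703, 2022.

Reineke, M. Every projective variety is a quiver Grassmannian. *Algebras and Representation Theory*, 16, 2013.

Shitov, Y. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.

Yi, S., Wong, R. K. W., and Gaynanova, I. Hierarchical nuclear norm penalization for multi-view data. arXiv:2206.12891, 2022.

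## A. Proof of Theorem 2.1

In a nested design, the blocks containing $T$ form a chain. Let $T^+$ be the smallest block strictly containing $T$, and set $S_{T^+}=0$ if there is none. Call a tuple of subspaces *admissible* if $S_{T^+}\subseteq S_T$ and $V_k\subseteq S_{\{k\}}$ for all $T$ and $k$. Put

$$w_T(S)=|S_T|-|S_{T^+}|,\qquad c(S)=\sum_T\lambda_Tw_T(S).$$

The factor spaces of an exact representation are admissible, with $w_T\le m_T$. Conversely, choosing a complement of $S_{T^+}$ in each $S_T$ realizes an admissible tuple with widths $w_T$. Thus the factor spaces of sparsest representations are precisely the minimizers of $c$.

We also need a compactness observation. Suppose datasets converging to $X$ have exact representations with the same widths $m$. Along a subsequence, their factor spaces have constant dimensions and converge in the Grassmannians. Inclusions persist in the limit, so the limit is admissible for $X$ and has $w\le m$.

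*(a)* By this observation, the set $\mathcal X_m$ of datasets representable with widths $m$ is closed. For fixed $m$, the infimum $\frac12\operatorname{dist}(X,\mathcal X_m)^2+\beta\sum\lambda_Tm_T$ is therefore attained. Only finitely many $m$ can improve on $m=0$.

*(b)* Admissible tuples are closed under componentwise sums and intersections, and

$$c(S+S')+c(S\cap S')=c(S)+c(S').$$

If $S$ and $S'$ are optimal, so are $S+S'$ and $S\cap S'$. Their private costs are integers, so genericity forces their shared widths to agree. Summing widths along chains gives $|S_T+S'_T|=|S_T\cap S'_T|$, and hence $S_T=S'_T$, for every shared $T$. Optimality then forces $S_{\{k\}}=V_k+S_{\{k\}^+}=S'_{\{k\}}$.

*(c)* Comparison with a sparsest representation of $X$ gives

$$\tfrac12\|X^i-\hat X^i\|_F^2+\beta_ir_i\le\tfrac12\|X^i-X\|_F^2+\beta_ir^*.$$

Hence $\hat X^i\to X$ and $\limsup r_i\le r^*$. Every subsequence has a further subsequence with constant widths whose factor spaces converge to an admissible tuple of cost at most $r^*$. By (b), that tuple is the unique optimum.

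*(d)* A representation of a quiver, or directed graph, places a vector space at each vertex and a linear map on each arrow. A subrepresentation is a choice of subspaces preserved by the maps.

We use Iwamasa et al. (2025, Theorems 1.4 and 3.5). Their input is a complex representation of an acyclic quiver with Gaussian rational matrices, together with integer vertex weights $\sigma$. They find the unique inclusion-minimal subrepresentation $Y$ maximizing $\sum_v\sigma_v|Y_v|$, deterministically and in time polynomial in the input size and $\|\sigma\|_\infty$.

Take the blocks as vertices, with arrows $T^+\to T$. Place $\mathbb C^d$ at each shared block and $\mathbb C^d/(V_k\otimes\mathbb C)$ at $\{k\}$, with identity and quotient maps. Subrepresentations correspond to complex admissible tuples, and $c$ is affine in their dimensions. After denominators are cleared, the algorithm finds the smallest minimizer of $c$.

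By uniqueness, this minimizer is fixed by complex conjugation. It is therefore the complexification of a real minimizer. Real and imaginary parts of the computed bases give rational spanning sets, and Gaussian elimination gives the decoders and codes. ∎

## B. Proof of Theorem 2.3

**Encoding the Equations** Introduce a variable for each intermediate arithmetic operation. This replaces $\mathcal Z$ by a homeomorphic set

$$\mathcal Z=\{x\in\mathbb R^n:f_e(x)g_e(x)=\ell_e(x),\ e=3,\dots,u\},$$

where $f_e,g_e,\ell_e$ are affine with integer coefficients. We also regard them as linear forms in $(x_0,x)$, by homogenizing.

Let $N=N_1\oplus\dots\oplus N_u$, with $N_1=N_2=\mathbb R^{1+n}$ and $N_e=\mathbb R^2$ for $e\ge3$. Let $B_1$ act as the scalar $i+2$ on $N_i$. Let $B_2=2I+D$, where the only nonzero components of $D$ are

$$\mathrm{id}:N_1\to N_2,\qquad(x_0,g_e):N_1\to N_e,\qquad(f_e,\ell_e):N_2\to N_e.$$

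Let $\phi:N\to\mathbb R^u$ list the first coordinates of the summands. Put $P=\mathbb R^{2u}$ and $\psi=\phi\oplus\phi:N^2\to P$. Define $\pi_1,\dots,\pi_5:N^2\to N$ by sending $(v,w)$ to

$$v,\qquad w,\qquad w-v,\qquad w-B_1v,\qquad w-B_2v.$$

For $x\in\mathcal Z$, let $G_x$ be spanned by $(1,x)\in N_1$, $(1,x)\in N_2$ and the vectors $(1,g_e(x))\in N_e$. Put $C_x=G_x\oplus G_x$.

**Lemma B.1.** *Every subspace $C\subseteq N^2$ satisfies $2\sum_j|\pi_jC|\ge5|C|$. The subspaces that attain equality and that $\psi$ maps bijectively onto $P$ are exactly the $C_x$ with $x\in\mathcal Z$.*

*Proof.* The matrices $B_1$, $B_2$, $B_1-I$, $B_2-I$ and $B_1-B_2$ are triangular with nonzero diagonals. Any two of the $\pi_j$ are therefore jointly injective, so $|\pi_iC|+|\pi_jC|\ge|C|$ for $i\ne j$. Summing over the ten pairs proves the inequality.

Equality forces $|\pi_jC|=|C|/2$ for all $j$, so $C=\pi_1C\oplus\pi_2C$. Since $\pi_3C=\pi_1C+\pi_2C$, both summands equal one space $G$. Since $\pi_{3+i}C=G+B_iG$, this space is invariant under $B_1$ and $B_2$. Conversely, any such $G$ gives equality.

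Invariance under $B_1$ means $G=\bigoplus G_i$ with $G_i\subseteq N_i$. Bijectivity of $\phi|_G$ then means that each $G_i$ is spanned by one vector with first coordinate $1$. Write $G_1=\langle(1,x)\rangle$. Invariance under $D$ says that $G_2=\langle(1,x)\rangle$, that $G_e=\langle(1,g_e(x))\rangle$, and that $(f_e(x),\ell_e(x))\in G_e$. The last condition is the $e$th equation. ∎

**The Data** Let $M=N^5$, and let $A$ act as the scalar $j+1$ on the $j$th copy of $N$. The following subspaces of $M\oplus M$ are pairwise complementary:

$$H_1=M\oplus0,\quad H_2=0\oplus M,\quad H_3=\{(y,y)\},\quad H_4=\{(y,Ay)\}.$$

The observation space is $M\oplus M\oplus P$. Define two injective maps on $N^2$ by

$$\iota(v)=\big((\pi_1v,\dots,\pi_5v),0,0\big)\in H_1,\qquad\eta(v)=\iota(v)+\psi(v).$$

Choose domains $1,2,3,4\in T$ and $5\in T'\setminus T$. If $h=1$, require $1,2,3\notin T'$ and $4\in T'$. If $h=2$, require $1\notin T'$ and $3,4\in T'$. Set

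$$V_k=H_k\quad(k\le4-h),\qquad V_k=H_k\oplus P\quad(4-h<k\le4),\qquad V_5=\eta(N^2).$$

All other domains have zero data. These spaces have integer bases of polynomial size.

**Lemma B.2.** *For a subspace $R\subseteq M\oplus M$, put $\Delta(R)=2|R|-\sum_{k=1}^4|R\cap H_k|$. Then $\Delta(R)\ge0$. If $\iota C\subseteq R$, then*

$$2\sum_j|\pi_jC|\le|R|+9\Delta(R).$$

*Proof.* Write $R_k=R\cap H_k$, and let $\Delta_{kl}\ge0$ be the codimension of $R_k\oplus R_l$ in $R$. Then

$$\Delta=\Delta_{12}+\Delta_{34}=\Delta_{13}+\Delta_{24}=\Delta_{14}+\Delta_{23}.$$

The space $Y=\{y:(y,0)\in R\}$ satisfies $2|Y|=|R|-\Delta_{12}-\Delta_{13}+\Delta_{23}\le|R|+\Delta$.

The condition $(y,0)\in R_2\oplus R_4$ has codimension at most $\Delta_{24}$ in $Y$. It implies $(0,Ay)\in R$, because $(y,0)=(y,Ay)-(0,Ay)$. The further condition $(0,Ay)\in R_1\oplus R_3$ has codimension at most $\Delta_{13}$, and similarly implies $Ay\in Y$.

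Hence $Y+AY=Y+E$ for some space $E$ with $|E|\le\Delta$. By induction,

$$Y+AY+\dots+A^4Y\subseteq Y+E+AE+A^2E+A^3E.$$

The five coordinate projections of $M$ are polynomials in $A$ of degree at most four. The left side therefore contains $\bigoplus_j\pi_jC$, which gives $\sum_j|\pi_jC|\le|Y|+4\Delta$. ∎

Now take any pair $U,U'$. Let $\delta$ be the value of (3) at the prices $(2,h+1)$, so that

$$F=\delta+\epsilon|U|-\gamma|U'|.$$

Put $C=\iota^{-1}(U)\cap\eta^{-1}(U')$ and $t=|\psi C|\le2u$.

**Lemma B.3.** *We have $|U'|\le t+\delta$. Moreover, some subspace $R\subseteq M\oplus M$ satisfies $\iota C\subseteq R$, $\Delta(R)\le\delta$ and $|R|\le|U|+\delta$. In particular, $\delta\ge0$.*

*Proof.* Put $\Sigma=U+U'$ and $i=|U\cap U'|$. On $C\cap\ker\psi$, the injective maps $\iota$ and $\eta$ agree and take values in $U\cap U'$. Thus $|C|\le t+i$, and the first claim will follow from

$$|U'|-|C|+i\le\delta. \tag{5}$$

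In both cases below, $R$ contains $U\cap H_1$ and hence $\iota C$.

*Case $h=1$.* Let $R$ be the projection of $U$ along $P$, and put $p=|U\cap P|$. Then $|U|=|R|+p$ and $|U\cap V_4|=|R\cap H_4|+p$. The dimension formula gives

$$|\Sigma\cap V_4|=|U\cap V_4|+|U'\cap(U+V_4)|-i.$$

Substituting, using $U\cap H_k\subseteq R\cap H_k$, and discarding the term $p\ge0$, we obtain

$$\begin{aligned}\delta\ge{}&\big[|R|-|R\cap H_2|-|R\cap H_3|\big]+\big[|R|-|R\cap H_4|-|U\cap H_1|\big]\\&+\big[2|U'|-|U'\cap(U+V_4)|-|U'\cap V_5|\big]+i.\end{aligned}$$

Each bracket is nonnegative, and the first two sum to at least $\Delta(R)$. The third is at least $|U'|-|C_0|$, where $C_0=\eta^{-1}(U'\cap(U+V_4))$.

Projection along $P$ shows that $\iota C_0\subseteq H_1\cap(R+H_4)$. The latter space has dimension $|R|-|R\cap H_4|$ and contains $U\cap H_1$. Since $C_0\cap\iota^{-1}(U)\subseteq C$, the second bracket is at least $|C_0|-|C|$. This proves (5). Finally, $|R|\le|U|$.

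*Case $h=2$.* Let $R$ be the projection of $\Sigma$ along $P$, and put $p=|\Sigma\cap P|$. Then $|U|+|U'|=|R|+p+i$. For $k=3,4$ we have $|\Sigma\cap V_k|=|R\cap H_k|+p$. The term of domain $2$ in (3) is at most $|R\cap H_2|$, whether or not $2\in T'$. Hence

$$\delta\ge\Delta(R)+2i+\big[|R\cap H_1|-|U\cap H_1|\big]+\big[|U'|-|U'\cap V_5|\big],$$

and every term is nonnegative. For $C_0=\eta^{-1}(U')$, the last bracket equals $|U'|-|C_0|$. Since $\iota C_0\subseteq R\cap H_1$, the other bracket is at least $|C_0|-|C|$. This proves (5) and $\Delta(R)\le\delta$.

The map $\psi=\eta-\iota$ sends $C$ into $\Sigma\cap P$, so $p\ge t$. Therefore $|R|\le|U|+|U'|-t\le|U|+\delta$. ∎

**Completion of the Proof** The three lemmas give

$$5t\le5|C|\le2\sum_j|\pi_jC|\le|U|+10\delta. \tag{6}$$

Together with $|U'|\le t+\delta$, this yields

$$F\ge(1-10\epsilon-\gamma)\delta-(\gamma-5\epsilon)t\ge-2u(\gamma-5\epsilon).$$

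Thus $r^*\ge r_0$. Equality for the pair $U,U'$ forces $\delta=0$, $t=2u$, $|U|=5t$ and $|U'|=t$. All inequalities in (6) are then equalities. Lemma B.1 gives $C=C_x$ for some $x\in\mathcal Z$, and comparing dimensions gives $U'=\eta C_x$.

Conversely, for $x\in\mathcal Z$ take $U=G_x^5\oplus G_x^5\oplus0$ and $U'=\eta C_x$. Then $|U|=10u$, $|U'|=2u$, $U+U'=U\oplus P$, and $|U\cap H_k|=5u$ for each $k$. Consequently

$$\delta=20u+2u(h+1)-(20u+2uh)-2u=0,$$

and the cost is $r_0$.

The space $\eta C_x$ is the graph of a linear map $P\to M\oplus M$. Its matrix is affine in $x$ and has every coordinate of $x$ among its entries. Hence $x\mapsto\eta C_x$ is a homeomorphism onto its image.

In particular, $r^*\le r_0$ if and only if $\mathcal Z\neq\emptyset$, which proves $\exists\mathbb R$-hardness. For membership in $\exists\mathbb R$, note that widths at most $d$ suffice. Give each block $d$ coordinates with Boolean switches, and express exactness and the cost bound as polynomial constraints. ∎

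## C. Proof of Theorem 2.4

**Five Domains** If either block has size at least four, Theorem 2.3 applies. Otherwise we may label the blocks $T=\{1,2,5\}$ and $T'=\{3,4,5\}$. Take $\lambda=1+\epsilon$ and $\lambda'=1+\epsilon'$, where $\epsilon,\epsilon'>0$ and $\epsilon+\epsilon'<1$.

We reduce from exact cover of $\{1,\dots,m\}$ by four-element sets $E_1,\dots,E_n$. This is NP-hard, as one sees by duplicating a coordinate in three-dimensional matching (Karp, 1972).

Let $N=(\mathbb R^2)^n$, and let $B$ act on the $l$th plane as $l$ times a quarter turn. The polynomials $z^2+l^2$ are distinct and irreducible over $\mathbb R$, so the invariant subspaces of $B$ are the sums of these planes. Let $\psi:N^2\to\mathbb R^m$ send the four basis vectors in the two copies of plane $l$ to the four vectors $e_i$ with $i\in E_l$. An exact cover exists precisely when $\psi$ is bijective on $G\oplus G$ for some invariant $G$.

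Define $\pi(v,w)=(v,w,w-v,w-Bv)$. Any two components of $\pi$ are jointly injective. In $N^4/\pi(\ker\psi)$, let $V_1,\dots,V_4$ be the images of the four copies of $N$, and let $V_5$ be the image of $\pi(N^2)$. The sum of any two copies embeds in this quotient, so we identify each of $V_1,\dots,V_4$ with $N$.

Replacing $U$ by $(U\cap V_1)\oplus(U\cap V_2)$ saves $\lambda$ per deleted dimension and loses at most $1$. The same holds for $U'$. We may thus assume $U=Y_1\oplus Y_2$ and $U'=Y_3\oplus Y_4$, with $Y_k\subseteq V_k$. For $C=\bigcap_k\pi_k^{-1}(Y_k)$, we have $|V_5\cap(U+U')|=|\psi C|$. Hence

$$\begin{aligned}F&=\epsilon(|Y_1|+|Y_2|)+\epsilon'(|Y_3|+|Y_4|)-|\psi C|\\&\ge(\epsilon+\epsilon')|C|-|\psi C|\ \ge\ -(1-\epsilon-\epsilon')m.\end{aligned}$$

Equality forces $\psi|_C$ to be bijective and $\sum_k|\pi_kC|=2|C|$. As in Lemma B.1, this gives $C=G\oplus G$ with $G$ invariant. Conversely, an exact cover gives equality by taking every $Y_k=G$. This proves (a).

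**Four Domains** Domains outside $T\cup T'$ contribute a constant. After relabeling, and adding a domain with zero data if necessary, we have $T=\{1,2,3\}$ and either $T'=\{3,4\}$ or $T'=\{2,3,4\}$. In the second case, symmetry lets us assume $\lambda\le\lambda'$.

Some optimum has $U'\subseteq V_4$. In the first case, replace $U'$ by $U'\cap V_4$. In the second, also add a complement of $U'\cap V_4$ in $U'$ to $U$. Neither change increases (3). Replacing $U'$ by a complement of $U\cap U'$ in $U'$ then gives $U\cap U'=0$, again without increasing (3).

Regard $\mathbf V=(\mathbb R^d;V_1,\dots,V_4)$ as a representation of the quiver with four arrows $k\to0$. Call a subrepresentation $Y=(Y_0;Y_1,\dots,Y_4)$ *separated* if $Y_4\cap\sum_{k\in T\setminus T'}Y_k=0$. Then $\min F$ equals the minimum, over separated $Y$, of

$$\theta(Y)=\lambda(|Y_0|-|Y_4|)+\lambda'|Y_4|-\sum_{k=1}^4|Y_k|.$$

In one direction, take $Y_0=U\oplus U'$ and let the $Y_k$ be the intersections in (3). In the other, take $U'=Y_4$, and let $U$ be a complement of $Y_4$ in $Y_0$ containing every $Y_k$ with $k\in T\setminus T'$.

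Put $\omega=(2;1,1,1,1)$, so that $\theta(\omega)=\lambda+\lambda'-4$. For a representation $Q$, let $\kappa_{kl}(Q)$ be the nullity of $Q_k\oplus Q_l\to Q_0$, where $1\le k<l\le4$. We use the following consequences of the four-subspace classification (Gelfand & Ponomarev, 1972; over arbitrary fields, Dlab & Ringel, 1976).

- There is an absolute constant $c$ such that every real indecomposable has all $\kappa_{kl}\le c$ and a dimension vector within distance $c$ of a multiple of $\omega$.
- The *homogeneous* indecomposables have all $\kappa_{kl}=0$, and their dimension vectors are positive multiples of $\omega$.
- All other indecomposables are defined over $\mathbb Q$, with finitely many isomorphism classes in each dimension.

Let $Y$ be optimal. We show that the indecomposable summands of either $Y$ or $\mathbf V/Y$ belong to a finite rational list depending only on the prices.

1. Suppose $T'=\{3,4\}$. Each summand $Q$ of $Y$ is separated, so $|Q_1|+|Q_2|+|Q_4|\le|Q_0|+\kappa_{12}(Q)$. This bounds its dimension and excludes homogeneous $Q$.

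2. Suppose $T'=\{2,3,4\}$ and $\theta(\omega)>0$. Each summand $Q$ of $Y$ has $\theta(Q)\le0$, since otherwise it could be deleted. This again bounds its dimension and excludes homogeneous $Q$.

3. Suppose $T'=\{2,3,4\}$ and $\theta(\omega)<0$. Here separation means $\kappa_{14}=0$, a property preserved by extensions. Let $Q$ be an indecomposable summand of $\mathbf V/Y$. Removing at most $\kappa_{14}(Q)$ dimensions from $Q_1$ and $Q_4$ gives a subrepresentation $Q'$ with $\kappa_{14}(Q')=0$. Its preimage in $\mathbf V$ is separated, so optimality gives $\theta(Q')\ge0$. This bounds the dimension of $Q$ and excludes homogeneous $Q$.

There are polynomially many direct sums of members of the list with dimensions at most those of $\mathbf V$, and each determines a value of $\theta(Y)$. In cases 1 and 2, test whether each separated sum has an injective homomorphism to $\mathbf V$. In case 3, test whether each sum receives a surjective homomorphism $f$ from $\mathbf V$ for which $v\mapsto(f_1v,f_4v)$ is injective on $V_1\cap V_4$. This last condition says exactly that $\ker f$ is separated.

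The homomorphisms form a linear space with a rational basis computable in polynomial time. Every test consists of full-rank conditions on this space. If they can all hold, a product of suitable minors is a nonzero polynomial of degree $O(d)$. By the Schwartz–Zippel lemma, a random combination of the basis with integer coefficients from a range of size $O(d)$ then passes with probability at least $1/2$. A passing homomorphism is verified exactly, so the error is one-sided. This proves (b). ∎
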